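\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\bc}{\bar\chi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A Tight Trade-off Between Min and Max Updates for\\
Deterministic Methods in High-Dimensional Nonconvex-PL Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct-search methods for min-max problems poll the two players in turn. We determine how many polls each player needs when the objective is $L$-smooth, nonconvex in $x\in\R^n$ and $\mu$-Polyak-\L{}ojasiewicz (PL) in $y\in\R^m$. Let $\kappa=L/\mu$ and $T=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial gaps, and suppose that $\kappa$ and $T/\log\kappa$ exceed an absolute constant. Consider deterministic methods in sufficiently high dimension that make at most $\exp(\sqrt{\min\{n,m\}})$ queries. Up to constant factors, budgets of $N_x$ and $N_y$ polls suffice to find an $\epsilon$-first-order Nash equilibrium if and only if
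\[
N_x\gtrsim\sqrt\kappa\,T,\qquad N_y\gtrsim\kappa T,\qquad N_xN_y\gtrsim\kappa^2T^2 .
\]
In particular, no such method is optimal for both players at once. The same holds for partial gradient calls. If $n$ and $m$ are not exponentially far apart, the optimal number of exact function evaluations is therefore $\Theta((n\sqrt\kappa+\kappa\sqrt{nm}+m\kappa)T)$.
\end{abstract}

\section{Introduction}

Robust learning and black-box adversarial models lead to problems of the form
\begin{equation}\label{eq:game}
\min_{x\in\R^n}\max_{y\in\R^m}f(x,y),
\end{equation}
in which only values of $f$ may be available. Anagnostidis, Lucchi and Diouane~\cite{ALD} gave a direct-search method for the case where $f$ is nonconvex in $x$ and PL in $y$. It solves the inner problem almost exactly and then takes one successful step in $x$. With exact values, it reaches an $\epsilon$-first-order Nash equilibrium after $O(\epsilon^{-2})$ updates of the min player, each preceded by $O(\log\epsilon^{-1})$ updates of the max player.

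Keeping two counts matters in this setting. A poll of the min player takes about $n$ evaluations and a poll of the max player about $m$, and these dimensions are unrelated. We ask how far the two counts can be reduced together.

Write $\kappa$ for the condition number and $T=L\Delta/\epsilon^2$. Each count has a natural target. If best responses are free, acceleration on the value function needs about $\sqrt\kappa\,T$ updates of $x$. If updates of $x$ are free, single-loop methods need about $\kappa T$ updates of $y$~\cite{Yang}. Sliding methods in convex optimization often meet such targets simultaneously. We show that this is impossible here. Our contributions are the following.
\begin{itemize}
\item We prove that the two counts satisfy $N_x\gtrsim\sqrt\kappa T$, $N_y\gtrsim\kappa T$ and $N_xN_y\gtrsim\kappa^2T^2$ (Theorem~\ref{thm:lower}). This holds for $\kappa,T$ above an absolute constant, in sufficiently high dimension, for all deterministic methods with at most $\exp(\sqrt{\min\{n,m\}})$ queries. The query points are unrestricted, the values are exact, and partial gradients are allowed at the price of one poll.
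\item We give a derivative-free method that attains the whole trade-off up to constants when $T\ge\log(2\kappa)$ (Theorem~\ref{thm:upper}). It works in every dimension and has no $\log\epsilon^{-1}$ factor.
\item We deduce the deterministic evaluation complexity of~\eqref{eq:game} in high dimension (Corollary~\ref{cor}). It is not additive in the two dimensions. For $m\le n\le\kappa m$ it is of order $\kappa\sqrt{nm}\,T$.
\end{itemize}

\section{Related Work}

\paragraph{Algorithms for nonconvex-PL games}
The nested scheme of~\cite{ALD} builds on multi-step gradient descent ascent~\cite{Nou}. Yang et al.~\cite{Yang} obtained $O(\kappa T)$ joint gradient calls by proximal smoothing. With finite differences this gives $O((n+m)\kappa T)$ evaluations, which we improve by a factor of up to $\sqrt\kappa$. Our method is an accelerated proximal scheme in the style of Catalyst~\cite{Cat,Yang}, with an amortized analysis of the warm starts.

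\paragraph{Lower bounds for nonconvex games}
The closest result is due to Pan and Li~\cite{PL}. They show that deterministic methods need $\Omega(\kappa T)$ joint gradient calls to find a stationary point of the value function. That bound is tight when the two players are charged together, and it does not address their separate costs. Ha~\cite{Ha} gives tight bounds for two-timescale descent ascent. Under strong concavity, the joint complexity is $\sqrt\kappa T$ up to logarithms~\cite{Li,Zhang}.

We use several devices from this literature. They are the gated chains of Carmon et al.~\cite{Car}, chains of length $\kappa$ under the PL condition~\cite{Yue,PL}, and inner chains inserted in an outer one~\cite{Li,Zhang}. Our function $h$, with its one-sided penalty and perspective scaling, is a variant of the dual chain in~\cite{PL}. The new element is a block that can be crossed in two ways, which charge the players differently.

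\paragraph{Lower bounds for function values}
For smooth minimization in high dimension $d$, $\Omega(dT)$ exact evaluations are necessary~\cite{Xia,Peng}. Our adversary releases one direction per $\Omega(d)$ evaluations, as does that of Peng, Tang and Jia~\cite{Peng}. Dorn et al.~\cite{Dorn} treat convex-concave problems with unequal dimensions.

\paragraph{Separating oracle complexities}
Gradient sliding~\cite{Lan} and related methods for saddle problems~\cite{Bor,Luo} bound the use of each oracle, or of communication, separately. These results assume convexity. We know of no earlier trade-off between the two partial oracles of a nonconvex-PL game.

\section{Preliminaries}

Norms are Euclidean unless indicated, and $a_\pm=\max\{\pm a,0\}$. The symbols $c,C,O,\lesssim$ refer to absolute constants.

\subsection{Min-Max Games}

Let $\Phi(x)=\max_yf(x,y)$, $\kappa=L/\mu\ge1$ and $T=L\Delta/\epsilon^2$.

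\begin{assumption}\label{ass}
The gradient of $f$ is $L$-Lipschitz. For every $x$ the maximum over $y$ is attained, and $\frac12\nr{\nabla_yf(x,y)}^2\ge\mu(\Phi(x)-f(x,y))$ for all $y$. Each $f(\cdot,y)$ is bounded below. Both $\Phi(0)-\inf\Phi$ and $\Phi(0)-f(0,0)$ are at most $\Delta$.
\end{assumption}

Such functions satisfy Assumptions 3--5 of~\cite{ALD}.

\begin{definition}
A point is an $\epsilon$-first-order Nash equilibrium ($\epsilon$-FNE) if both $\nabla_xf$ and $\nabla_yf$ have norm at most $\epsilon$ there.
\end{definition}

We use two known consequences of smoothness and the PL condition. If $Y^*(x)$ is the set of best responses, then~\cite[Theorem~2]{Kar}
\begin{equation}\label{eq:qg}
\tfrac\mu2\dist(y,Y^*(x))^2\le\Phi(x)-f(x,y).
\end{equation}
Moreover, $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$, and $\nabla\Phi$ is $O(L\kappa)$-Lipschitz~\cite[Lemma~A.5]{Nou}.

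\subsection{Methods and Their Cost}

A deterministic method knows $n,m,L,\mu,\Delta,\epsilon$. It adaptively queries exact values of $f$ and then outputs a point, which it need not have queried.

\begin{definition}
A query is an $x$-move if its $x$ differs from that of the preceding query, and a $y$-move if its $y$ does. The first query is both. Each $x$-move adds $1/n$ to the cost $N_x$, and each $y$-move adds $1/m$ to the cost $N_y$. A query may also request $\nabla_xf$, which adds $1$ to $N_x$, or $\nabla_yf$, which adds $1$ to $N_y$, or both.
\end{definition}

Polling the min player along a positive spanning set of size $O(n)$ adds $\Theta(1)$ to $N_x$, and likewise for the max player. Thus $N_x$ and $N_y$ count polls, but no polling structure is imposed. Exact values are admissible estimates in the stochastic model of~\cite{ALD}, so the lower bound also applies to deterministic methods in that model.

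\section{Lower Bound}\label{sec:lower}

The construction has positive integer parameters $K,B,R,S$, where $K>B$ is a sufficiently large multiple of $16$. Primed constants ($c',C',O'$) may depend on these parameters, but not on $n$ or $m$.

\subsection{A Block with Two Routes}

In a block, the min player controls $s$ and $u=(u_1,\dots,u_B)$. The max player controls $y=(y_0,\dots,y_B)$ and $z\in\R^K$. Against a best response, the min player pays about $K\max_j(s-u_j)^2$. She must therefore find $u_B$ in order to pass the level $s$ to the next block.

We cancel the derivative in $y_j$ until $u_{j-1}$ has moved. This forces the order of discovery $y_1,u_1,\dots,y_B,u_B$, but on its own it can violate the PL condition. The variables $z$ restore that condition. They provide an ascent direction whenever the cancellation is active, and following them for about $K$ steps turns it off. A method must pay either $B$ alternations or $K$ polls of the max player.

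Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[1,\infty)$, $\chi'>0$ in between and $\chi(\frac34)=\frac12$. Put $\bc=1-\chi$. A threshold $\tau>0$ will make small coordinates invisible, even to exact evaluations. Define
\begin{align*}
h(\zeta)&=\frac2K\sum_{k=1}^K\chi(\zeta_{k-1})\,\chi\Big(\frac{\zeta_k+6}8\Big),&&\zeta_0=1,\\
p(a,b)&=ab\,\alpha\big(\sqrt{a^2+b^2}\big),&&\alpha(\rho)=\chi\big(K^{-2}\log(\rho/\tau)\big),\quad\alpha(0)=0,\\
U(y)&=\dist\big((y_0+\tau,(|y_1|-\tau)_+,\dots,(|y_B|-\tau)_+),\,\mathcal C\big)^2,&&\mathcal C=\Big\{v:\sum_{j\ge1}|v_j|\le v_0\Big\}.
\end{align*}
The scale of the $z$-chain and the progress along it are
\[
w=\sqrt{K^2\tau^2+y_0^2/K+C_0Bs^2},\qquad
\eta=h\big(\sqrt K z/w\big)+\bc\Big(\frac w{4K\tau}\Big),\qquad\varphi=(1-\eta)_+ .
\]
The payoff of the block is $g=G-P-C_1B\sgn(s)(|s|-\tau)_+^2$, where
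\begin{align*}
G&=\sum_{j=1}^B\big[p(s,y_j)-p(u_j,y_j)\big]-U(y)-\frac{\nr y^2}K,\\
P&=w^2\varphi^2+\bc(2\eta)D+\sum_{k=1}^K(z_k+\tau)_-^2,\qquad
D=\sum_{j=2}^Bp(s,y_j)\,\bc\Big(\frac{4(y_j^2+u_{j-1}^2)}{s^2}\Big),
\end{align*}
and $D=0$ when $s=0$. The term $D$ performs the cancellation.

\begin{lemma}\label{lem:block}
For suitable absolute constants $C_0,C_1\ge1$ the following hold.
\begin{enumerate}
\item[(i)] For fixed $\tau$, the gradient of $g$ in the variables $(\sqrt Bs,u,y,z)$ is $O(1)$-Lipschitz. With $\tau$ as a further variable it is $O'(1)$-Lipschitz, so $g$ extends to $\tau=0$.
\item[(ii)] The maximum over $(y,z)$ is attained at a point with all $z_k=w/\sqrt K$, and $\max_{y,z}g-g\lesssim K\nr{\nabla_{y,z}g}^2$.
\item[(iii)] $\ip{\nabla_zg}z\le2w\nr{\nabla_zg}$.
\item[(iv)] Let $\tau=0$ and $\gamma_j=s-u_j$. Then $\max_{y,z}g$ is differentiable and positively $2$-homogeneous in $(s,u)$, and it is at least $K\nr\gamma_\infty^2/8-C_1Bs^2$. Moreover, $\partial_sg+\sum_j\partial_{u_j}g\le0$ everywhere.
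\end{enumerate}
\end{lemma}

\subsection{The Hard Game}

We join $R$ blocks into a stage and link $S$ stages in series. Every coordinate is the inner product of a player's variable with a hidden unit vector, and these vectors are orthonormal. Appendix~\ref{app:game} defines the resulting function $f$. We write $t'_S$ for the last coordinate of the min player.

\begin{lemma}\label{lem:game}
There is an absolute $C_2\ge16$ such that, if $R^2B\le K/C_2$, the following holds for all hidden vectors. The function $f$ satisfies Assumption~\ref{ass} with $L=O(1)$, $1/\mu=O(K)$ and $\Delta=O(S)$, and $\nr{\nabla f}\gtrsim1$ wherever $t'_S=0$.
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $R^2B\le K/C_2$, and let $d=\min\{n,m\}$ be large in terms of $K$ and $S$. Consider a deterministic method that stops within $e^{\sqrt d}$ queries on these functions. The hidden vectors can be chosen so that either the output has $t'_S=0$, or
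\[
8N_x\ge RS,\qquad 8N_y\ge RBS,\qquad\frac{8N_x}B+\frac{128N_y}K\ge RS .
\]
\end{lemma}

Taking $B$ of order $K/R^2$ and varying $R$ gives the trade-off.

\begin{theorem}\label{thm:lower}
There are absolute $c,C>0$ with the following property. Let $\kappa,T\ge C$ and $d=\min\{n,m\}\ge d_0(\kappa,T)$. Suppose that a deterministic method finds an $\epsilon$-FNE of every $f$ satisfying Assumption~\ref{ass}, within $e^{\sqrt d}$ queries and with costs at most $N_x$ and $N_y$. Then
\[
N_x\ge c\sqrt\kappa\,T,\qquad N_y\ge c\kappa T,\qquad N_xN_y\ge c\kappa^2T^2 .
\]
\end{theorem}

The theorem limits every nested method in this class. If each run spends at least $k$ polls on the max player per poll of the min player, then $N_y\gtrsim\sqrt k\,\kappa T$. The optimal total $O(\kappa T)$ thus requires $k=O(1)$. A fixed inner loop of length $\kappa$ or more, as a worst-case PL analysis prescribes, costs $\Omega(\kappa^{3/2}T)$ whatever the outer method is.

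\section{Algorithm \& Matching Guarantees}\label{sec:upper}

Divide $f$ by $L$, so that $L=1$. Fix an integer $1\le R\le\sqrt\kappa$ and set
\[
\lambda=64R^2,\qquad\Lambda=8\lambda,\qquad\theta=\Lambda^{-1/2},\qquad\beta=\frac{1-\theta}{1+\theta}.
\]
The symbols of the construction above are no longer in use. We apply Nesterov's method to the envelope $M$ of $\Phi$, which we access through its minorants $\psi(\cdot,y)$:
\[
M(z)=\min_x\Big\{\Phi(x)+\frac\lambda2\nr{x-z}^2\Big\},\qquad
\psi(z,y)=\min_x\Big\{f(x,y)+\frac\lambda2\nr{x-z}^2\Big\}.
\]
The method stores a point $y$ and an estimate $q$ of $\nabla M(z)$. The routine \textsc{Solve}$(z)$ of Appendix~\ref{app:alg} improves the stored pair in $O(\kappa/R^2)$ rounds, each with one poll in $x$ and $R^2$ polls in $y$. It returns an estimate of $M(z)$.

\medskip
\noindent\textbf{Algorithm 1.} Set $y=0$, $q=0$, $c_0=0$ and $b_{-1}=8\Delta$. Call \textsc{Solve}$(c_0)$ $\lceil C\log(2\kappa)\rceil$ times, and let $v_0$ be the last value returned. For $j=0,1,\dots$ run the following epoch.
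\begin{enumerate}
\item Set $w_0=z_0=c_j$. For $k=0,\dots,\lceil CR\rceil-1$, set
\[
w_{k+1}=z_k-\big(q+4(z_k-c_j)\big)/\Lambda,\qquad z_{k+1}=w_{k+1}+\beta(w_{k+1}-w_k),
\]
and call \textsc{Solve}$(z_{k+1})$.
\item Let $c_{j+1}$ be the last $z$ and $v_{j+1}$ the last value returned. Set $b_j=(8(v_j-v_{j+1})+2b_{j-1})/7$.
\item If $b_j\le c\epsilon^2$, continue the loop of Step 1 for $\lceil CR\log(2R)\rceil$ more steps and output $(z-q/\lambda,\,y)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold. For all $n,m$ and every integer $1\le R\le\sqrt\kappa$, Algorithm 1 finds an $\epsilon$-FNE from exact function values with
\[
N_x\lesssim\frac\kappa R\big(T+\log(2\kappa)\big),\qquad N_y\lesssim\kappa R\big(T+\log(2\kappa)\big).
\]
It uses $O\big((n\kappa/R+m\kappa R)(T+\log(2\kappa))\big)$ evaluations.
\end{theorem}

Each call of \textsc{Solve} reduces the inner error only by a constant factor. This suffices because the errors created by moving $z$ telescope. The method polls along coordinate directions, but unlike a pure direct search it uses differences of values and not only comparisons.

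\begin{corollary}\label{cor}
Let $\kappa\ge C$, $T\ge C\log\kappa$, $d=\min\{n,m\}\ge d_0(\kappa,T)$ and $\max\{n,m\}\le\exp(d^{1/3})$. Under Assumption~\ref{ass}, the optimal worst-case number of exact evaluations with which a deterministic method finds an $\epsilon$-FNE is
\[
\Theta\Big(\big(n\sqrt\kappa+\kappa\sqrt{nm}+m\kappa\big)\frac{L\Delta}{\epsilon^2}\Big).
\]
\end{corollary}

\section{Conclusion}

For deterministic methods in high dimension, we determined up to constants which pairs of polling budgets solve a nonconvex-PL game. Saving a factor $R\le\sqrt\kappa$ on the min player costs a factor $R$ on the max player. The dimension $d_0$ in our proof is very large, at least exponential in $\kappa$, and we have not tried to reduce it. The lower bound does not cover randomized polling. Extending it to polynomial dimension and to randomized methods remains open.

{\small
\begin{thebibliography}{99}
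\bibitem{ALD} S. Anagnostidis, A. Lucchi, Y. Diouane. Direct-search for a class of stochastic min-max problems. arXiv:2102.11386, 2021.
\bibitem{Bor} E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023.
\bibitem{Car} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{Dorn} Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{Ha} J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P\L{} min-max games. arXiv:2610.07814, 2026.
\bibitem{Kar} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
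\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
\bibitem{Li} H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{Cat} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{Luo} R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
\bibitem{Nou} M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
\bibitem{PL} S. Pan, J. Li. Lower bounds for nonconvex-P\L{} minimax optimization. arXiv:2608.26799, 2026.
\bibitem{Peng} Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
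\bibitem{Xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{Yang} J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\bibitem{Yue} P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-\L{}ojasiewicz functions. \emph{COLT}, 2023.
\bibitem{Zhang} S. Zhang, J. Yang, C. Guzm\'an, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. \emph{UAI}, 2021.
\end{thebibliography}}

\appendix

\section{Algorithms}\label{app:alg}

\noindent\textbf{Algorithm 2: \textsc{Solve}$(z)$.} The stored pair $(y,q)$ is updated in place. The absolute constant $\rho\in(0,\frac12)$ is fixed in Lemma~\ref{lem:epoch}.
\begin{enumerate}
\item Perform $\lceil4\kappa R^{-2}\log(1/\rho)\rceil$ rounds. A round sets $q\leftarrow\nabla_xf(z-q/\lambda,y)$ and then repeats $y\leftarrow y+\nabla_yf(z-q/\lambda,y)$ exactly $R^2$ times.
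\item Set $q\leftarrow\nabla_xf(z-q/\lambda,y)$ and return $f(z-q/\lambda,y)+\nr q^2/(2\lambda)$.
\end{enumerate}
In the derivative-free version, each partial gradient is replaced by forward differences along the coordinates of that player.

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:block}}

We work with $\tau>0$. Parts (ii) and (iii) pass to $\tau=0$ by taking limits.

\paragraph{The ingredients.}
We have $h\ge0$ and $0\le\partial_kh\lesssim1/K$, and $\partial_kh=0$ when $|\zeta_k|\ge2$. If $h<1$, some $\zeta_k$ is below $1$. For the first such $k$ we have $\chi(\zeta_{k-1})=1$, so
\begin{equation}\label{eq:h}
\zeta_k<-1\quad\text{or}\quad\partial_kh\gtrsim1/K .
\end{equation}

Since $\rho|\alpha'|+\rho^2|\alpha''|\lesssim K^{-2}$, the Hessian of $p$ is $O(1)$ and $|\partial_b^2p|\le1/(4K)$. Also $p=0$ when $a^2+b^2\le(5K\tau)^2$. Write $\tilde a=\partial_bp(a,0)=a\alpha(|a|)$. Then
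\begin{equation}\label{eq:p}
|\partial_bp(a,b)-\tilde a|\le|b|/(4K),\qquad|p(a,b)-\tilde ab|\le b^2/(8K).
\end{equation}

The function $\dist(\cdot,\mathcal C)^2$ is convex, has a $2$-Lipschitz gradient, and is even in each $v_j$ with $j\ge1$. It is thus nondecreasing in $|v_j|$, and its $j$th derivative vanishes at $v_j=0$. It follows that $U$ is convex with a $2$-Lipschitz gradient, and that its gradient in $(\tau,y)$ is $O'(1)$-Lipschitz. The residual of the projection onto $\mathcal C$ lies in the polar cone $\{v:|v_j|\le-v_0\}$, and its $\ell_1$ norm is at most $\sqrt{KU}$. Hence
\begin{equation}\label{eq:U}
|\partial_jU|\le|\partial_0U|,\qquad U\le K|\partial_0U|^2,\qquad\nr y_1\le2|y_0|+K\tau+\sqrt{KU}.
\end{equation}
By convexity of $U$ and the bound on $\partial_b^2p$, the function $G$ is $(1/K)$-strongly concave in $y$.

Set $C_0=2\nr{\chi'}_\infty\ge4$. We have $|D|\le Bs^2/2\le w^2/(2C_0)$, and $\bc(2\eta)$ vanishes unless $\varphi>\frac12$. Therefore
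\begin{equation}\label{eq:P}
|\bc(2\eta)D|\le\tfrac12w^2\varphi^2,\qquad w^2\varphi\le-\partial_\eta P\le3w^2\varphi .
\end{equation}

\paragraph{Part (i).}
The Hessian of $h$ is tridiagonal with entries $O(1/K)$, and its $k$th row vanishes when $|\zeta_k|\ge2$. Thus
\[
\nr{\nabla^2h}\lesssim K^{-1},\qquad\nr{\nabla h}+\nr{\nabla^2h\,\zeta}\lesssim K^{-1/2},\qquad|\ip{\nabla h}\zeta|+|\zeta^\top\nabla^2h\,\zeta|\lesssim1 .
\]
In the variables $(\sqrt Bs,u,y,z)$, the function $w$ has gradient $O(1)$ and Hessian $O(1/w)$. By the chain rule, $\eta$ has gradient $O(1/w)$ and Hessian $O(1/w^2)$.

The $j$th summand of $D$ is supported on $y_j^2+u_{j-1}^2\le s^2/4$. As a function of $(s,u_{j-1},y_j)$, it has gradient $O(|s|)$ and Hessian $O(1)$. The summands share only the variable $s$, which carries the weight $B$. So $D$, like $w^2$, has value $O(w^2)$, gradient $O(w)$ and Hessian $O(1)$. The product rule now bounds the Lipschitz constant of $\nabla P$. The same weight handles $\sum_jp(s,y_j)$, and the other terms are immediate.

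Derivatives in $\tau$ obey the same estimates with primed constants. Indeed, $\alpha$ is nonconstant only where $\tau\le\rho\le e^{K^2}\tau$, and the second term of $\eta$ only where $2K\tau\le w\le4K\tau$.

\paragraph{Part (iii).}
We have
\begin{equation}\label{eq:z}
\partial_{z_k}g=-\partial_\eta P\cdot\frac{\sqrt K}w\,\partial_kh+2(z_k+\tau)_- .
\end{equation}
Both terms are nonnegative, and both vanish when $z_k\ge2w/\sqrt K$. So $\ip{\nabla_zg}z\le2wK^{-1/2}\nr{\nabla_zg}_1\le2w\nr{\nabla_zg}$.

\paragraph{Part (ii).}
By~\eqref{eq:P}, $P\ge0$, with equality when all $z_k=w/\sqrt K$. The gap is therefore $(\max_yG-G)+P$. Let $r=\nr{\nabla_{y,z}g}$.

If $\varphi>0$, then $h<1$ and~\eqref{eq:h} applies. In its first case, $\tau\le w/K$ gives $2(z_k+\tau)_-\ge w/\sqrt K$. In its second case, the first term of~\eqref{eq:z} is $\gtrsim w\varphi/\sqrt K$. Hence $w\varphi\lesssim\sqrt Kr$. Also $\sum_k(z_k+\tau)_-^2\le r^2$, so $P\lesssim Kr^2$.

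The derivative of $P$ in $w$, including its dependence through $\eta$, is $O(w\varphi)$. Since $|\partial_{y_0}w|\le K^{-1/2}$, we get $|\partial_{y_0}P|\lesssim r$. It remains to bound $\max_yG-G$.

\smallskip\noindent\textbf{Case 1: $\eta\ge\frac12$.}
Here $\partial_{y_j}P=0$ for $j\ge1$, so $\nr{\nabla_yG}\lesssim r$. Strong concavity gives $\max_yG-G\lesssim Kr^2$.

\smallskip\noindent\textbf{Case 2: $\eta<\frac12$.}
Now $w\lesssim\sqrt Kr$, so $|y_0|\lesssim Kr$ and $\tau\lesssim r$. From $\partial_{y_0}g=-\partial_0U-2y_0/K-\partial_{y_0}P$ we get $|\partial_0U|\lesssim r$. Then~\eqref{eq:U} gives $U\lesssim Kr^2$ and $\nr y_1\lesssim Kr$. Put $\gamma_j=\tilde s-\tilde u_j$. By~\eqref{eq:p}, for $j\ge1$,
\begin{equation}\label{eq:gam}
\gamma_j=\bc(2\eta)\,\partial_{y_j}D+O(r),\qquad|\partial_{y_j}D|\lesssim|\tilde s|+r .
\end{equation}
We claim that $\nr\gamma_\infty\lesssim r$. Note that $\partial_{y_j}D=0$ if $j=1$ or $|u_{j-1}|\ge|s|/2$. If all $|u_j|\ge|s|/2$, the claim follows from~\eqref{eq:gam}. Otherwise take the first $j$ with $|u_j|<|s|/2$. For this index $|\gamma_j|\lesssim r$. As $\alpha$ is nondecreasing, $|\tilde u_j|\le|\tilde s|/2$, and so $|\tilde s|\le2|\gamma_j|\lesssim r$. Now~\eqref{eq:gam} proves the claim for every index.

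Consequently $-G(y)\le\nr\gamma_\infty\nr y_1+U(y)+2\nr y^2/K\lesssim Kr^2$. For any $y'$, by~\eqref{eq:p} and~\eqref{eq:U},
\[
G(y')\le\nr\gamma_\infty\big(2|y_0'|+K\tau+\sqrt{KU(y')}\big)-U(y')-\frac{\nr{y'}^2}{2K}\lesssim Kr^2 .
\]

\paragraph{Part (iv).}
At $\tau=0$ we have $G=\sum_j\gamma_jy_j-U(y)-\nr y^2/K$. Its maximum is $2$-homogeneous in $\gamma$, and differentiable by strong concavity. Taking $y_j=K\gamma_j/4$, $y_0=|y_j|$ and the other coordinates zero gives the value $K\gamma_j^2/8$.

The operator $\partial_s+\sum_j\partial_{u_j}$ annihilates $G$. Applied to $P$ it gives $O(B|s|)$, because $\partial_sw=C_0Bs/w$ and each summand of $D$ has gradient $O(|s|)$. Applied to $-C_1Bs|s|$ it gives $-2C_1B|s|$. It suffices to take $C_1$ large. \qed

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

\paragraph{Construction.}
Stage $\ell\in\{1,\dots,S\}$ has min-player coordinates $x_{\ell,0},\dots,x_{\ell,RB}$. Its ends are $t_\ell=x_{\ell,0}$ and $t'_\ell=x_{\ell,RB}$. Define the levels $\xi_{\ell,k}=\omega_kx_{\ell,k}$, where $\omega_k=(RB)^{-1/2}$ at the two ends, $\omega_k=B^{-1/2}$ at the other multiples of $B$, and $\omega_k=1$ otherwise. Block $i\in\{0,\dots,R-1\}$ of the stage uses
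\[
(s,u_1,\dots,u_B)=(\xi_{\ell,iB},\dots,\xi_{\ell,iB+B})
\]
and has its own $y$ and $z$. Summing over all blocks, $\sum Bs^2\le\nr x^2$ and $\sum\nr u^2\le\nr x^2$.

With $\nu=1+\tau$, the stages are linked by
\[
J(a,b)=-\nu b\Big[1-\bc\Big(\frac{a^2}{\nu^2}\Big)\bc\Big(\frac{b^2}{c_1^2\nu^2}\Big)\Big],\qquad V(a)=C_3(|a|-\nu)_+^2 .
\]
We take $c_1=1/(8\nr{\chi'}_\infty)$, so that $|\partial_aJ|\le\frac14$ at $\tau=0$. We also set $C_2=16C_1+8$ and $C_3=4C_1+2$.

Write $X\in\R^n$ for the min variable and $W=(Y,Z)\in\R^{\lfloor m/2\rfloor}\times\R^{\lceil m/2\rceil}$ for the max variable. Put $\Xi=(X,W)$ and $\jb\Xi=(1+\nr\Xi^2)^{1/2}$, and define $\jb X$ likewise. The coordinates $x$, $y$, $z$ are the inner products of $X$, $Y$, $Z$ with the hidden vectors. Let $X_\perp,Y_\perp$ be the components orthogonal to these vectors. With $t'_0=\nu$, define
\begin{align*}
F_\tau&=\sum_{\rm blocks}g+\sum_{\ell=1}^S\big[J(t'_{\ell-1},t_\ell)+V(t'_\ell)\big]-\frac{\nr{Y_\perp}^2}K,\\
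\Pi&=\Big(\nr Z-\sqrt{16A^2+\nr Z^2/4}\Big)_+^2,\qquad A^2=RSK^2\tau^2+C_0\nr X^2+\nr Y^2,\\
f_\tau&=F_\tau-\Pi+\delta\nr X^2+C_4(\nr X-\delta^{-2})_+^2 .
\end{align*}
To handle queries of arbitrary norm, we let the threshold grow with the query:
\[
f(\Xi)=f_{\tau(\Xi)}(\Xi),\qquad
\tau(\Xi)=\tau_*\Big(\jb X^2+\nr W^2\,\chi\Big(\frac{\nr W^2}{M_0^2\jb X^2}\Big)\Big)^{1/2}.
\]
Here $C_4$ is a large absolute constant. We choose $\delta$ small, then $M_0$ large, then $\tau_*$ small, in terms of $K,B,R,S$.

\paragraph{Step 1: a fixed threshold.}
Where $\Pi>0$ we have $\nr Z>4A$, and $\sqrt\Pi$ has gradient $O(1)$ and Hessian $O(1/\nr Z)$. Together with Lemma~\ref{lem:block}(i), this shows that $\nabla f_\tau$ is $O(1)$-Lipschitz in $\Xi$. The gradient in $(\tau,\Xi)$ is $O'(1)$-Lipschitz.

We have $\sum w^2\le A^2$. The maximizer of $F_\tau$ from Lemma~\ref{lem:block}(ii) thus has $\nr Z\le A$, so $\Pi$ does not change the maximum. Where $\Pi>0$, we have $\nabla_Z\Pi=bZ/\nr Z$ with $b\ge\sqrt\Pi$. There Lemma~\ref{lem:block}(iii) gives $\ip{\nabla_ZF_\tau}Z\le2A\nr{\nabla_ZF_\tau}\le\frac12\nr Z\nr{\nabla_ZF_\tau}$. Hence, everywhere,
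\begin{equation}\label{eq:Pi}
\nr{\nabla_Zf_\tau}^2\ge\tfrac12\big(\nr{\nabla_ZF_\tau}^2+\Pi\big),\qquad\nr{\nabla\Pi}\lesssim\sqrt\Pi .
\end{equation}
Summing Lemma~\ref{lem:block}(ii) over the blocks and using~\eqref{eq:Pi}, we obtain for $\Phi_\tau=\max_Wf_\tau$
\begin{equation}\label{eq:PL}
\Phi_\tau-f_\tau\lesssim K\nr{\nabla_Wf_\tau}^2 .
\end{equation}
The terms $p$ in the functions $G$ add up to $O(\nr X\nr Y)$. Also $P\ge0$ and $\nr Z\le2\sqrt\Pi+8A$. Therefore
\begin{equation}\label{eq:growth}
f_\tau(X,W)\le C'(\jb X+\tau)^2-c\nr W^2/K,\qquad f_\tau(X,0)\ge-C'(\jb X+\tau)^2 .
\end{equation}

\paragraph{Step 2: the value function at $\tau=0$.}
Let $\Psi(x)=\max_WF_0$, and let $E_\ell$ be the sum of $\nr\gamma_\infty^2$ over the blocks of stage $\ell$. Every level $s$ of this stage is within $\sqrt{RE_\ell}$ of the last level $t'_\ell/\sqrt{RB}$. So
\[
\sum_{\text{stage }\ell}Bs^2\le2t_\ell'^2+2R^2BE_\ell,\qquad(t_\ell-t'_\ell)^2\le R^2BE_\ell .
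\]
By Lemma~\ref{lem:block}(iv) and $K\ge C_2R^2B$,
\begin{equation}\label{eq:stage}
\sum_{\text{stage }\ell}\max g\ge R^2BE_\ell-2C_1t_\ell'^2 .
\end{equation}
Since $V(a)\ge C_3(a^2/2-1)$ and $J(a,b)\ge-|b|$, each stage contributes at least $t_\ell^2/2-|t_\ell|-C_3$. Thus $\Psi\ge-CS$.

Up to a function with bounded gradient, $\Psi$ equals $\sum\max g+C_3\sum_\ell t_\ell'^2$. This sum is $2$-homogeneous, and it is positive for $x\ne0$ by~\eqref{eq:stage}. Euler's identity and compactness give
\begin{equation}\label{eq:euler}
\ip{\nabla\Psi(x)}x\ge c'\nr x^2-C'\nr x .
\end{equation}

\paragraph{Step 3: the gradient at $\tau=0$.}
Let $r=\nr{\nabla f_0(\Xi)}$. By~\eqref{eq:qg} and~\eqref{eq:PL}, $W$ is within $O(Kr)$ of a best response, so $\nr{\nabla\Phi_0(X)}\lesssim Kr$. Pair this gradient with $X-X_\perp$ and use~\eqref{eq:euler}, and then pair it with $X_\perp$. This gives $\nr x\le C'(1+r)$ and $\delta\nr{X_\perp}\lesssim Kr$. By~\eqref{eq:PL} and~\eqref{eq:growth}, also $\nr W\le C'(\jb X+r)$. Hence
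\begin{equation}\label{eq:size}
\jb\Xi\le C'(1+r)/\delta ,
\end{equation}
and none of these constants depends on $\delta$. Choose $\delta$ so small that $r\le1$ implies $\delta\nr x\le\frac1{16}$ and $\nr X<\delta^{-2}$.

Suppose that $t'_S=0$ and $r\le1$. Let $\ell\ge1$ be the first index with $|t'_\ell|<1$. Let $e$ be the direction with entries $1/(\omega_k\sqrt{RB})$ in stage $\ell$ and zero elsewhere. It has norm at most $2$. It raises all levels of the stage at the same rate, and $t_\ell,t'_\ell$ at rate one.

Along $e$, the blocks have nonpositive derivative by Lemma~\ref{lem:block}(iv). The incoming link has derivative $-1$, because $|t'_{\ell-1}|\ge1$. The outgoing link, if any, has derivative at most $\frac14$, and $V'(t'_\ell)=0$. With~\eqref{eq:Pi},
\[
-2r\le\ip{\nabla_Xf_0}e\le-\tfrac34+4\delta\nr x+Cr\le-\tfrac12+Cr .
\]
So $r\gtrsim1$ wherever $t'_S=0$. By~\eqref{eq:size}, also $r\ge c'\delta\jb\Xi$ there.

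\paragraph{Step 4: the variable threshold.}
Primed constants may depend on $M_0$ in terms of the form $O'(\tau_*)$. The function $\tau(\Xi)/\tau_*$ is the restriction of a smooth, positive, $1$-homogeneous function of $(1,\Xi)$, and it depends only on norms. Thus
\[
\frac{\tau_*\jb\Xi}{2M_0}\le\tau(\Xi)\le\tau_*\jb\Xi,\qquad\nr{\nabla\tau}=O'(\tau_*),\qquad\nr{\nabla^2\tau}=O'(\tau_*)/\jb\Xi .
\]
Since $|\partial_\tau f_\tau|\le C'\jb\Xi$, the chain rule shows that $\nabla f$ is $(O(1)+O'(\tau_*))$-Lipschitz and that
\[
|f-f_0|\le O'(\tau_*)\jb\Xi^2,\qquad\nr{\nabla f-\nabla f_0}\le O'(\tau_*)\jb\Xi .
\]
For small $\tau_*$, Step 3 gives $\nr{\nabla f}\ge\frac12\nr{\nabla f_0}\gtrsim1$ wherever $t'_S=0$.

A maximizer of $f_0(X,\cdot)$ has norm at most $C'\jb X$ by~\eqref{eq:growth}. Evaluating $f$ there gives $\Phi\ge\Phi_0-\delta\jb X^2\ge-CS-1$. Also $f(0,W)\le0=f(0,0)$, so both initial gaps are $O(S)$. For fixed $W$ we have $F_0-\Pi\ge-C\nr X^2$ up to an additive constant. Hence $f(\cdot,W)$ is bounded below when $C_4$ is large.

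It remains to check the PL condition. Fix $X$, and call $W$ far if $\nr W>M_0\jb X/2$. Take $M_0$ large and $\tau_*\le1/M_0$. For far $W$ and any $\tau\le\tau_*\jb\Xi$ we have $\jb X+\tau\lesssim\nr W/M_0$, so~\eqref{eq:growth} gives
\begin{equation}\label{eq:far}
f_\tau(X,W)\le-c\nr W^2/(2K),\qquad|\Phi_\tau(X)|\le c\nr W^2/(4K).
\end{equation}
Near every other $W$, the function $f(X,\cdot)$ equals $f_{\tau_0}(X,\cdot)$ with $\tau_0=\tau_*\jb X$. By~\eqref{eq:far}, neither function is maximized at a far point. So $\Phi(X)=\Phi_{\tau_0}(X)$ is attained, and~\eqref{eq:PL} applies at the points that are not far.

At a far point, let $\tau=\tau(\Xi)$. By~\eqref{eq:far}, both $\Phi-f$ and $\Phi_\tau-f$ lie in $[|f|/2,3|f|/2]$. By~\eqref{eq:PL}, $\nr{\nabla_Wf_\tau}^2\gtrsim|f|/K\gtrsim\nr W^2/K^2$. The variation of $\tau$ changes this gradient by $O'(\tau_*)\nr W$, which is at most half its norm for small $\tau_*$. So $\Phi-f\lesssim K\nr{\nabla_Wf}^2$ here too. \qed

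\subsection{Proof of Lemma~\ref{lem:cost}}

The terms $\nr y^2/K$ and $\nr{Y_\perp}^2/K$ add up to $\nr Y^2/K$. We may therefore regard $f$ as a known function of the hidden coordinates and of $\nr X,\nr Y,\nr Z$. Call a coordinate \emph{small} at $\Xi$ if its absolute value is at most $\vartheta\nr\Xi$, where $\vartheta=c_1\tau_*/(4M_0)$. It is then at most $c_1\tau(\Xi)/2$.

\paragraph{The adversary.}
The blocks are opened in order. On opening a block, the adversary fixes the vectors of $y_0$ and, if necessary, of $s$. It forms two queues,
\[
y_1,u_1,y_2,u_2,\dots,y_B,u_B\qquad\text{and}\qquad z_1,\dots,z_{K/16}.
\]
The head of each queue is \emph{pending}. All other unfixed vectors, in any block, are \emph{waiting}. A query is handled in three steps.
\begin{enumerate}
\item A pending vector is fixed if the cost of its player since it became pending, including this query, exceeds $\frac18$.
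\item The query is answered from the function in which all unfixed coordinates are replaced by zero and the three norms are kept.
\item If $u_B$ is now fixed, the rest of the block is fixed and the next block is opened. Otherwise, if the second queue has been exhausted, every vector of the block except $u_B$ is fixed, and $u_B$ is pending. Otherwise the queues advance past their fixed vectors.
\end{enumerate}
Each vector is chosen orthogonal to those already fixed, and so that its coordinate is small at all queries so far, including the current one. It is also chosen orthogonal to all queries answered while it was pending and unfixed.

Such a choice exists. Those queries contain at most $n/8+1$ distinct $X$ for a vector of the min player, and at most $m/8+1$ distinct $W$ for a vector of the max player. The orthogonality conditions thus leave a subspace of dimension at least $d/4$. A uniform unit vector in it fails to be small at a given query with probability at most $2e^{-d\vartheta^2/8}$. For large $d$, a union bound covers $e^{\sqrt d}$ queries.

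If the method stops before the last block is finished, the remaining vectors are fixed by the same rule, with the vector of $t'_S$ also orthogonal to the output.

\paragraph{The answers are exact.}
At any query, all coordinates that were pending or waiting on its arrival are small. We check that, near the query, $f$ does not depend on the waiting ones.

In an unopened block, all terms $p$, $U$, $(z_k+\tau)_-$ and $(|s|-\tau)_+$ vanish. Also $w\le2K\tau$, so $\eta\ge1$ and $P=0$. The terms $J$ and $V$ that involve a waiting coordinate have only small arguments, and they vanish.

Suppose that the open block has waiting vectors, and let $z_k$ be pending. Then $|\zeta_{k'}|\le K^{-1/2}<\frac12$ for $k'\ge k$. So $h$ does not depend on the waiting $z$, and $h\le2k/K\le\frac18$. The penalties $U$ and $(z_{k'}+\tau)_-^2$ ignore the small coordinates $y_j$ and $z_{k'}$. If $u_j$ is waiting, then $y_j$ is small and $p(u_j,y_j)=0$.

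The only remaining dependence is through $p(s,y_j)$ and the $j$th summand of $D$, for waiting $y_j$. In that case $j\ge2$ and $u_{j-1}$ is small. If $|s|\le4K\tau$, both terms vanish. Otherwise $w\ge4K\tau$, so $\eta=h\le\frac18$. Both cutoffs multiplying $p(s,y_j)$ in $P$ then equal one, and the two terms cancel.

Finally, a pending vector that remains unfixed has coordinate exactly zero at the query. Its player's gradient was not requested, since that request would have fixed it. So every answer agrees with the final $f$.

\paragraph{The cost.}
If the output has $t'_S\ne0$, all $RS$ blocks were finished, using disjoint sets of queries. Each block adds at least $\frac18$ to $N_x$, because of $u_B$. If its second queue was exhausted, it adds at least $K/128\ge B/8$ to $N_y$. Otherwise its whole first queue was traversed, which adds at least $B/8$ to both $N_x$ and $N_y$. The three inequalities follow. \qed

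\subsection{Proof of Theorem~\ref{thm:lower}}

Let $L_0$ and $r_0$ be the absolute smoothness and gradient bounds of Lemma~\ref{lem:game}. Rescale $f$ to $(La^2/L_0)f(\cdot/a)$ with $a=2L_0\epsilon/(r_0L)$. The new gradient is $L$-Lipschitz and has norm at least $2\epsilon$ wherever $t'_S=0$, so no such point is an $\epsilon$-FNE. The PL constant is $\gtrsim L/K$, and the gaps are $O(S\epsilon^2/L)$. Assumption~\ref{ass} therefore holds for suitable $K\asymp\kappa$ and $S\asymp T$.

For $1\le R\le R_{\max}=\lfloor\sqrt{K/C_2}\rfloor$, apply Lemma~\ref{lem:cost} with $B=\lfloor K/(C_2R^2)\rfloor$. The choice $R=R_{\max}$ gives $N_x\gtrsim\sqrt\kappa T$, and $R=1$ gives $N_y\gtrsim\kappa T$. The third inequality gives, for an absolute $c_2>0$,
\[
RN_x+N_y/R\ge2c_2\kappa T\qquad(1\le R\le R_{\max}).
\]
If $N_x\ge c_2\kappa T$, the product bound follows from $N_y\gtrsim\kappa T$. Otherwise take $R=\min\{\lfloor c_2\kappa T/N_x\rfloor,R_{\max}\}$. Then $N_y\ge c_2R\kappa T$, and $RN_x\gtrsim\kappa T$ for either value of the minimum. Multiplying proves the claim. \qed

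\section{Proofs of Section~\ref{sec:upper}}

We first assume exact partial gradients. Since $\Phi+\frac12\nr\cdot^2$ is convex, $M$ is differentiable, $M+\nr\cdot^2$ is convex and $M-\frac\lambda2\nr\cdot^2$ is concave. The vector $q^\circ(z,y)=\nabla_z\psi(z,y)$ is the fixed point of the $(1/\lambda)$-contraction $q\mapsto\nabla_xf(z-q/\lambda,y)$. Hence $q^\circ$ is $2$-Lipschitz in $(z,y)$. Define the inner error
\[
\mathcal E(z,y,q)=M(z)-\psi(z,y)+\nr{q-q^\circ(z,y)}^2/\lambda .
\]

\begin{lemma}\label{lem:solve}
Step 1 of \textsc{Solve} multiplies $\mathcal E$ by at most $\rho$, and Step 2 does not increase it. Let $E$ be the error after Step 1, and $v$ the returned value. Then, at the end of the call,
\[
\nr{q-q^\circ}^2\le E,\qquad\nr{q-\nabla M(z)}^2\lesssim\lambda E,\qquad|v-M(z)|\le E,\qquad\nr{\nabla_yf(z-q/\lambda,y)}^2\le4E .
\]
\end{lemma}

\begin{proof}
Consider one round. Let $e=M-\psi$ at its start. Let $p_0,p_1,p_2$ be the values of $\nr{q-q^\circ}^2/\lambda$ at the start, after the update of $q$, and at the end. Then $p_1\le p_0/\lambda^2$. For any $q,y$ and $x=z-q/\lambda$, smoothness gives
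\begin{equation}\label{eq:sand}
0\le f(x,y)+\tfrac\lambda2\nr{x-z}^2-\psi(z,y)\le\nr{q-q^\circ(z,y)}^2/\lambda .
\end{equation}
Let $\Gamma$ be the increase of $f$ during the $R^2$ ascent steps. It is at least half the sum of their squared gradient norms. So $y$ moves by at most $R\sqrt{2\Gamma}$, and
\[
p_2\le2p_1+16R^2\Gamma/\lambda=2p_1+\Gamma/4 .
\]
By~\eqref{eq:sand}, $\psi$ increases by at least $\Gamma-p_2$. The new error therefore satisfies
\begin{equation}\label{eq:round}
0\le\mathcal E'\le e-\Gamma+2p_2\le e-\Gamma/2+4p_1 .
\end{equation}
Before the ascent, $\Phi(x)-f(x,y)\ge e-p_1$ by~\eqref{eq:sand} and the definition of $M$. Each step multiplies this gap by at most $1-1/\kappa$. As $R^2\le\kappa$, we get $\Gamma\ge\frac{R^2}{2\kappa}(e-p_1)$. Thus $\mathcal E'\le(1-\frac{R^2}{4\kappa})(e+p_0)$, which proves the contraction.

Step 2 divides $\nr{q-q^\circ}$ by at least $\lambda$, which gives the first bound. The function $M-\psi(\cdot,y)$ is nonnegative with curvature at most $\lambda+2$. So $\nr{\nabla M-q^\circ}^2\le2(\lambda+2)E$, which gives the second. The third follows from~\eqref{eq:sand}. For the fourth, view Step 2 as the start of another round. Then~\eqref{eq:round} gives $\nr{\nabla_yf}^2\le2\Gamma\le4E$.
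\end{proof}

\begin{lemma}\label{lem:epoch}
In epoch $j$, let $F=M+2\nr{\cdot-c_j}^2$ and $F^*=\min F$. Let $E_k$ be the error $E$ of the last call at $z_k$. For a sufficiently small absolute $\rho$,
\[
F(z_k)-F^*+E_k\lesssim(1-\theta/2)^k\big(F(z_0)-F^*+E_0\big).
\]
\end{lemma}

\begin{proof}
The function $F$ is $2$-strongly convex and $(\Lambda/4)$-smooth. Let $z^*$ be its minimizer, and let $G_k=q+4(z_k-c_j)$ be the direction used at step $k$. By Lemma~\ref{lem:solve}, the inequality $M\ge\psi(\cdot,y)$ and the $2$-smoothness of $\psi(\cdot,y)$,
\begin{align}
F(z)&\ge F(z_k)+\ip{G_k}{z-z_k}+\tfrac12\nr{z-z_k}^2-2E_k\quad\text{for all }z,\label{eq:low}\\
F(w_{k+1})&\le F(z_k)-\tfrac3{4\Lambda}\nr{G_k}^2+CE_k .\label{eq:up}
\end{align}
Put $d_0=0$, $d_k=w_k-w_{k-1}$ and $u_k=w_k+\frac{1-\theta}\theta d_k$. Then $z_k-w_k=\theta(u_k-z_k)$ and $u_{k+1}=(1-\theta)u_k+\theta z_k-\theta G_k$. Define
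\[
P_k=F(w_k)-F^*+\tfrac12\nr{u_k-z^*}^2,\qquad Q_k=\theta P_k+\frac{\nr{G_k}^2}{4\Lambda}.
\]
Let $a=(1-\theta)u_k+\theta z_k-z^*$. Averaging~\eqref{eq:low} at $w_k$ and $z^*$ with weights $1-\theta$ and $\theta$ gives the first line below. Convexity of the squared norm gives the second.
\begin{align*}
F(z_k)-F^*&\le(1-\theta)(F(w_k)-F^*)+\theta\ip{G_k}a-\tfrac\theta2\nr{z_k-z^*}^2+2E_k,\\
\tfrac12\nr{u_{k+1}-z^*}^2&\le\tfrac{1-\theta}2\nr{u_k-z^*}^2+\tfrac\theta2\nr{z_k-z^*}^2-\theta\ip{G_k}a+\tfrac1{2\Lambda}\nr{G_k}^2 .
\end{align*}
Adding these to~\eqref{eq:up},
\begin{equation}\label{eq:A}
P_{k+1}\le P_k-Q_k+CE_k .
\end{equation}

Next we bound the error caused by the move $s_k=z_{k+1}-z_k=\beta d_{k+1}-G_k/\Lambda$. Since $q^\circ$ is $2$-Lipschitz and $\nr{q-q^\circ}^2\le E_k$, the error at the start of the call at $z_{k+1}$ is at most
\[
F(z_{k+1})-F(z_k)-\ip{G_k}{s_k}+C\nr{s_k}^2+CE_k .
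\]
From $\beta d_k=d_{k+1}+G_k/\Lambda$ we have the identity
\[
-\ip{G_k}{d_{k+1}}=\tfrac\Lambda2\big(\nr{d_{k+1}}^2-\beta^2\nr{d_k}^2\big)+\tfrac1{2\Lambda}\nr{G_k}^2 .
\]
Let $H_k=F(z_k)-F^*+\frac{\beta\Lambda}2\nr{d_k}^2$. Strong convexity gives $\Lambda\nr{d_k}^2\lesssim\nr{u_k-w_k}^2\lesssim P_k$. With smoothness, this yields $0\le H_k\le CP_k$. It also yields $\nr{s_k}^2\lesssim Q_k$. As $1-\beta^2\le4\theta$, Lemma~\ref{lem:solve} now gives
\begin{equation}\label{eq:B}
E_{k+1}\le\rho\,(H_{k+1}-H_k+CQ_k+CE_k).
\end{equation}

Take one constant $C\ge1$ for~\eqref{eq:A}, \eqref{eq:B} and the bound on $H_k$. It does not depend on $\rho$. Set $\rho=1/(8C^2)$ and $\mathcal L_k=P_k+4C(E_k-\rho H_k)$. Then $\mathcal L_k\ge P_k/2+4CE_k$ and
\[
\mathcal L_{k+1}\le\mathcal L_k-Q_k/2-2CE_k\le(1-\theta/2)\mathcal L_k .
\]
The claim follows from $F(z_k)-F^*\le H_k\le CP_k$ and $P_0\le2(F(z_0)-F^*)$.
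\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By~\eqref{eq:qg} and the smoothness of $\Phi$, we have $\nr{\nabla_xf(0,0)}^2\lesssim\kappa\Delta$. Hence $\mathcal E(0,0,0)\lesssim\kappa\Delta$, and the initial calls reduce the error to at most $\Delta$.

Let $E^{(j)}$ be the error at the start of epoch $j$, and $F_j^*$ the minimum in that epoch. Put $a_j=M(c_j)-F_j^*+E^{(j)}$ and $a_{-1}=8\Delta$. By Lemma~\ref{lem:epoch}, a large enough epoch length $\lceil CR\rceil$ ensures
\[
M(c_{j+1})-F_j^*+E^{(j+1)}\le a_j/8,\qquad E^{(j+1)}\le a_j/8 .
\]
Since $|v_j-M(c_j)|\le E^{(j)}$, it follows that
\[
a_j\le v_j-v_{j+1}+2E^{(j)}+a_j/8\le v_j-v_{j+1}+a_{j-1}/4+a_j/8 .
\]
By induction, $0\le a_j\le b_j$. Summing the recursion for $b_j$ and using $v_0-v_{J+1}\le2\Delta+b_J/8$ gives $5\sum_{j=0}^Jb_j\le32\Delta$. So the stopping test succeeds within $O(T+1)$ epochs.

After the additional steps, $F(z)-F^*+E\le b_j/\lambda$. Smoothness gives $\nr{\nabla F(z)}^2\lesssim b_j$, and strong convexity gives $\nr{z-c_j}^2\lesssim b_j$. Hence $\nr{\nabla M(z)}^2\lesssim b_j$. At the output, $\nabla_xf$ is within $\nr{q-q^\circ}$ of $q^\circ$. By Lemma~\ref{lem:solve}, both partial gradients there have squared norm $O(b_j)$. For a small enough constant in the test, the output is an $(\epsilon/2)$-FNE.

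There are $O(R(T+\log(2\kappa)))$ calls of \textsc{Solve}. Each uses $O(\kappa/R^2)$ gradients in $x$ and $O(\kappa)$ gradients in $y$.

Finally, replace the gradients by forward differences with step $\sigma$. Each then has error at most $\sigma\sqrt{n+m}$. A gradient in $x$ takes $n+1$ evaluations at a fixed $y$, and a gradient in $y$ takes $m+1$ evaluations at a fixed $x$. The updates are Lipschitz in the state and in these errors. The number of updates and the initial gradient are bounded in terms of known parameters. So a sufficiently small $\sigma$, depending only on these parameters, keeps the iterates and the $b_j$ as close as we wish to their exact values. The argument above remains valid when the stopping threshold changes by a factor of two. The derivative-free run therefore stops within the same bound and returns an $\epsilon$-FNE. \qed

\subsection{Proof of Corollary~\ref{cor}}

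A method with $Q$ evaluations has $N_x\le Q/n$ and $N_y\le Q/m$. If $Q\le e^{\sqrt d}$, Theorem~\ref{thm:lower} gives $Q\gtrsim n\sqrt\kappa T$, $Q\gtrsim m\kappa T$ and $Q\gtrsim\kappa\sqrt{nm}\,T$. Otherwise $Q>e^{\sqrt d}\ge\kappa T\max\{n,m\}$ for large $d_0$, and the same bounds hold. For the upper bound, apply Theorem~\ref{thm:upper} with $R=\lfloor\min\{\sqrt\kappa,\max\{1,\sqrt{n/m}\}\}\rfloor$. \qed

\end{document}
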